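# Invariant Interactions of Polynomial Order Identify Every Finite Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset with $d$ features can be described by averages of functions of $k$ samples that ignore the ordering of the features. To determine arbitrary probability distributions, such averages need order $k\ge e^{(1+o(1))\sqrt{d\log d}}$. We prove that polynomial order suffices for finite datasets. The exact values of all averages of order $d^{O(1)}$ determine any finite dataset up to a feature permutation, whatever its size and however often its samples repeat. The best earlier bound we know that is independent of the size is factorial in $d$.

This follows from a theorem in invariant theory. Let $G$ be a finite group with $\log_2|G|\le w$, each of whose nonabelian composition factors acts faithfully on at most $w$ points. Then invariants of degree $w^{O(1)}$ determine the orbit of every rational vector in every rational representation of $G$. The degree is polylogarithmic in $|G|$ for symmetric, alternating and solvable groups. Outside the solvable case, the proof uses the classification of finite simple groups. The exponent is large, and no bound on network width or conditioning is claimed.

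## 1 Introduction

Networks that take a whole dataset as input should ignore the order of its samples [2, 3] and the order of its features [1, 5]. The first requirement is met by averaging over samples. The second is harder to meet without losing information, because one permutation acts on all samples at once, so that several samples must be examined together. De Bie, Rakotoarison, Peyré and Sebag [1] introduce invariant interaction functionals for this purpose. Their tensorization theorem obtains universality by leaving the number of interacting samples unbounded. This paper asks how many are needed for finite datasets of arbitrary size.

**Related works.** Pooling over $k$-tuples appears in [3, 4]. The universality results of [5, 6] concern inputs of a fixed size. Bounds independent of the number of samples come from invariant theory. Noether's theorem [7] gives order $d!$, and Hegedűs, Maróti and Pyber [8] improve this to $d!\,2^{-d/10}$ for $d>10$. The degree needed to separate orbits in all representations is called the separating Noether number [9, 10]. Over $\mathbb R$ or $\mathbb C$, it is at least the largest order of an element of the group. Generic orbits can be much easier to separate [11, 12].

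Reconstruction theory gives better bounds in two special cases.

- *Sets.* A subset of a $G$-set is determined up to $G$ by the orbits of its subsets of size about $\log_2|G|$. This is due to Müller [13] and to Alon, Caro, Krasikov and Roditty [14]. It covers datasets without repeated samples.
- *Abelian groups.* Grünbaum and Moore [15] showed that autocorrelations up to order six determine a rational function on a cyclic group. Radcliffe and Scott [16] and Pebody [17] developed the theory for multisets on abelian groups. Casper and Orozco [18] obtain order $3r+3$ in rank $r$; see also [19].

We know of no comparable result for multisets under symmetric groups, or even under general solvable groups.

**Motivations.** The case made in [1] for treating datasets as distributions is that multiplicities matter. With categorical features they cannot be avoided, since a large dataset is then a table of counts. Unbounded multiplicities are exactly what the results on sets leave out. Finite datasets are also dense among distributions, so one might expect them to be as hard to identify as arbitrary distributions. We show that they are much easier, because their weights are rational.

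**Contributions.** The first contribution is a degree bound for rational orbits of nonabelian groups (Theorem 1). It is polynomial in $\log|G|$ and in the least permutation degrees of the nonabelian composition factors. In particular, the separating Noether number of $S_d$ is polynomial in $d$ over $\mathbb Q$, although it is superpolynomial over $\mathbb R$.

The second contribution is that interactions of order $d^{O(1)}$ identify every finite dataset among all distributions (Theorem 2). This single order gives universal approximation for each bound on the sample size (Corollary 1). Two classical constructions show that the order must exceed $d/2$, and that the restriction to finite datasets is necessary (Proposition 1).

**Notations.** We write $[m]=\{1,\dots,m\}$ and assume $d\ge2$. All groups are finite. The push-forward of a distribution $\alpha$ by $\sigma$ is $\sigma_\sharp\alpha$.

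## 2 Invariant Interactions and Rational Orbits

### 2.1 Meta-Features of Order $k$

A *finite dataset* is a distribution $\mathbf z=\frac1n\sum_{i=1}^n\delta_{z_i}$ on $\mathbb R^d$. The size $n$ is arbitrary, the entries are real, and the $z_i$ need not be distinct. Let $Z(\Omega)$ be the set of finite datasets supported in $\Omega$, with the topology of convergence in law.

A group $G\le S_d$ permutes the coordinates. The choice $G=S_{d_X}\times S_{d_Y}$ gives the labelled datasets of [1].

**Definition 1** (Meta-features of order $k$). Let $\varphi:(\mathbb R^d)^k\to\mathbb R^r$ be bounded and continuous, with $\varphi(\sigma z_1,\dots,\sigma z_k)=\varphi(z_1,\dots,z_k)$ for all $\sigma\in G$. The associated meta-feature of order $k$ is
$$M_\varphi(\alpha)=\int\varphi\,d\alpha^{\otimes k}.$$
A *network of order $k$* is a map $\psi\circ M_\varphi$ with $\psi:\mathbb R^r\to\mathbb R$ continuous.

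Since $\varphi$ may ignore some of its arguments, order $k$ includes all lower orders.

### 2.2 Datasets as Rational Vectors

The $G$-translates of the samples of $\mathbf z$ form a finite set $S$, and $\mathbf z$ is a vector of $\mathbb Q^S$. Meta-features of order $k$ are invariant polynomials of degree at most $k$ in this vector. The set $S$ can be arbitrarily large, so a degree bound must depend on the group alone. We use the following parameter.

**Definition 2** (Weight). Let $w\ge2$. A group $G$ has *weight at most $w$* if $\log_2|G|\le w$ and every nonabelian composition factor of $G$ acts faithfully on at most $w$ points.

**Remark 1** (Examples). Subgroups of $S_d$ have weight at most $d\log_2d$ (Lemma 1). A solvable group has weight at most $\max(2,\log_2|G|)$.

## 3 Theoretical Analysis

### 3.1 Lower Bounds on the Order

Let $g(d)$ be the largest order of an element of $S_d$. Landau [21] proved that $g(d)=e^{(1+o(1))\sqrt{d\log d}}$. The next proposition adapts the parity construction of [20] and the usual cyclic example of invariant theory (proofs in Appendix C).

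**Proposition 1.** *Let $G=S_d$.*

1. *There are two finite datasets, not related by a feature permutation, whose meta-features of order $\lfloor d/2\rfloor$ all agree.*
2. *There are two finitely supported distributions on $[0,1]^d$, with real weights and not related by a feature permutation, whose meta-features of order $g(d)-1$ all agree.*

### 3.2 Separation of Rational Orbits

**Theorem 1.** *Let $G$ act linearly on $\mathbb Q^D$, and hence on $\mathbb R^D$. Assume one of the following:*

1. *$G$ has weight at most $w$, and $k\ge w^{93}$;*
2. *$G$ is solvable of derived length $\ell\ge1$, and $k\ge4\cdot6^{\ell-1}\log_2|G|+2$.*

*If all $G$-invariant polynomials of degree at most $k$ agree at $v\in\mathbb Q^D$ and $v'\in\mathbb R^D$, then $v'\in Gv$.*

*Proof outline (complete proof in Appendices A and B).* Call a polynomial a *splitter* of an orbit if its set of values on that orbit is exactly $\{0,1\}$. A product of at most $\log_2|G|$ splitters, for orbits of subgroups, isolates a single point. It is therefore enough to construct one splitter of low degree.

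- (i) Suppose there is a nontrivial abelian normal subgroup. Galois conjugation either gives a quadratic splitter, or lets us pass to the quotient while multiplying degrees by six. Only $O(\log w)$ such steps occur.
- (ii) Suppose there is a nonabelian minimal normal subgroup $N$. We reduce the orbit modulo a small prime, so that the stabilizer $H$ of a reduced point does not contain $N$. Modulo that prime, every function on the orbit has low degree.
- (iii) A function with two values modulo a prime may lift to one with very many values. To prevent this, we find a subgroup $B$ of polynomial index with $BH\ne G$. Summing a lift over $B$ gives a nonconstant function with polynomially many values, and Lagrange interpolation turns it into a splitter. ∎

**Remark 2** (Solvable groups). Part 2 does not use the classification. With fact (F4) of Appendix A, it gives degree $O(\log^9|G|)$ for all solvable groups. For bounded derived length it gives $O(\log|G|)$, which is optimal. Indeed, let $(\mathbb Z/2)^r$ act on $\mathbb Q^{r+1}$ by even numbers of sign changes. Separating $(1,1,\dots,1)$ from $(-1,1,\dots,1)$ then requires degree $r+1$.

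### 3.3 Identification and Universality

Set $k_d=\lceil(d\log_2d)^{93}\rceil$. The following statements are proved in Appendix C.

**Theorem 2.** *Let $G\le S_d$, let $\mathbf z$ be a finite dataset, and let $\beta$ be any probability distribution on $\mathbb R^d$. If all meta-features of order $k_d$ agree on $\mathbf z$ and $\beta$, then $\beta=\sigma_\sharp\mathbf z$ for some $\sigma\in G$.*

**Corollary 1** (Universality). *Let $G\le S_d$, and let $\mathcal K\subset Z(\mathbb R^d)$ be compact and $G$-stable. Every continuous $G$-invariant function on $\mathcal K$ is a uniform limit of networks of order $k_d$. This applies, for every $n$, to the datasets in $[0,1]^d$ with at most $n$ samples.*

**Corollary 2** (Reconstruction).

1. *Let $G\le S_d$ and $n\ge k_d$. Among datasets with $n$ samples, each is determined up to $G$ by the multiset of its $k_d$-sample sub-datasets, each given only up to $G$.*
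2. *Let $G$ and $k$ be as in Theorem 1. A function $f:G\to\mathbb Q$ is determined up to left translation, among real functions, by its autocorrelations $\sum_g f(gh_1)\cdots f(gh_j)$ for $j\le k$ and $h_1,\dots,h_j\in G$.*

**Remark 3** (Dependence on the sample size). In Corollary 1, the order is independent of $n$ and of the accuracy, but the network may depend on both. This cannot be avoided. Finite datasets are dense among distributions. Hence, by Proposition 1(2), networks of order below $g(d)$ cannot approximate every continuous $S_d$-invariant functional of distributions uniformly on the whole of $Z([0,1]^d)$.

**Remark 4** (Comparison with [1]). Corollary 1 bounds the tensorization order of [1, Theorem 2] on compact sets of finite datasets. The network built in the proof of [1, Theorem 1] symmetrizes each sample separately, and so has order one. By Proposition 1(1), that construction is not universal. No result of [1] is used here.

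## 4 Conclusion

The interaction order needed to identify finite datasets up to feature permutations lies between $d/2$ and $d^{O(1)}$. For arbitrary distributions it is at least $e^{(1+o(1))\sqrt{d\log d}}$.

Two questions remain open. The first is the true exponent, which we have not tried to optimize. The second is whether Theorem 1 holds with degree polylogarithmic in $|G|$ for every group. Our bound falls short of this when a composition factor of Lie type has large permutation degree. We know of no example that rules out degree $O(\log|G|)$.

## References

1. G. De Bie, H. Rakotoarison, G. Peyré, M. Sebag. Distribution-based invariant deep networks for learning meta-features. arXiv:2006.13708.
2. M. Zaheer et al. Deep sets. NeurIPS, 2017.
3. G. De Bie, G. Peyré, M. Cuturi. Stochastic deep networks. ICML, 2019.
4. R. Murphy, B. Srinivasan, V. Rao, B. Ribeiro. Janossy pooling. ICLR, 2019.
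5. H. Maron, O. Litany, G. Chechik, E. Fetaya. On learning sets of symmetric elements. ICML, 2020.
6. H. Maron, E. Fetaya, N. Segol, Y. Lipman. On the universality of invariant networks. ICML, 2019.
7. E. Noether. Der Endlichkeitssatz der Invarianten endlicher Gruppen. Math. Ann. 77, 1916.
8. P. Hegedűs, A. Maróti, L. Pyber. Finite groups with large Noether number are almost cyclic. Ann. Inst. Fourier 69, 2019.
9. M. Kohls, H. Kraft. Degree bounds for separating invariants. Math. Res. Lett. 17, 2010.
10. M. Domokos, B. Schefler. Separating versus ordinary Noether numbers. arXiv:2511.17719.
11. D. Edidin, J. Katz. Orbit recovery from invariants of low degree in representations of finite groups. arXiv:2503.00009.
12. B. Blum-Smith, H. Derksen. Generic orbits, normal bases, and generation degree for fields of rational invariants. arXiv:2506.05650.
13. V. Müller. The edge reconstruction hypothesis is true for graphs with more than $n\log_2n$ edges. J. Combin. Theory B 22, 1977.
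14. N. Alon, Y. Caro, I. Krasikov, Y. Roditty. Combinatorial reconstruction problems. J. Combin. Theory B 47, 1989.
15. F. A. Grünbaum, C. C. Moore. The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. Acta Cryst. A51, 1995.
16. A. J. Radcliffe, A. D. Scott. Reconstructing subsets of $\mathbb Z_n$. J. Combin. Theory A 83, 1998.
17. L. Pebody. The reconstructibility of finite abelian groups. Combin. Probab. Comput. 13, 2004.
18. W. R. Casper, B. Orozco. Reconstructing rational functions on finite abelian groups with higher autocorrelations. arXiv:2503.21022.
19. A. Agulnick, T. Busick-Warner. Higher-order autocorrelations on finite abelian groups. arXiv:2604.13310.
20. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.
21. E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. Arch. Math. Phys. 5, 1903.
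22. L. Pyber. Asymptotic results for permutation groups. In *Groups and Computation*, DIMACS 11, 1993.
23. R. Guralnick, A. Maróti, L. Pyber. Normalizers of primitive permutation groups. Adv. Math. 310, 2017.
24. M. Aschbacher, R. Guralnick. On abelian quotients of primitive groups. Proc. Amer. Math. Soc. 107, 1989.
25. M. Liebeck, C. Praeger, J. Saxl. On the 2-closures of finite permutation groups. J. London Math. Soc. 37, 1988.
26. C. Praeger, J. Saxl. Closures of finite primitive permutation groups. Bull. London Math. Soc. 24, 1992.
27. S. P. Glasby. The composition and derived lengths of a soluble group. J. Algebra 120, 1989.
28. L. L. Scott. Representations in characteristic $p$. Proc. Sympos. Pure Math. 37, 1980.
29. S. Eberhard, E. Maini, L. Sabatini, G. Tracey. Diameter bounds for arbitrary finite groups and applications. arXiv:2604.15303.
30. I. Ponomarenko, S. Skresanov, A. Vasil'ev. Closures of permutation groups with restricted nonabelian composition factors. arXiv preprint, 2024.
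31. R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. STOC, 1987.

## Appendix A. Proofs on Finite Groups

**Published results used.** The first three depend on the classification of finite simple groups.

- **(F1)** In a primitive permutation group of degree $b$, the product of the orders of the abelian composition factors is at most $b^4$ [22, 23].
- **(F2)** If a nonabelian simple group $T$ has a proper subgroup of index $b$, then $|\mathrm{Out}\,T|\le b$ [24].
- **(F3)** A primitive permutation group $H$ has the same socle as its 6-closure, the largest permutation group with the same orbits as $H$ on 6-tuples [25, 26].
- **(F4)** A solvable group of composition length $m\ge1$ has derived length at most $3\log_2m+9$ [27].
- **(F5)** If a proper subgroup of a direct product of nonabelian simple groups projects onto every factor, then its projection to some pair of factors is a *diagonal*, that is, the graph of an isomorphism [28].

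**Lemma 1.** *Let $G$ have weight at most $w$.*

1. *Subgroups and quotients of $G$ have weight at most $w$. Subgroups of $S_d$ have weight at most $d\log_2d$.*
2. *If $G$ has no nontrivial solvable normal subgroup, it acts faithfully on at most $w^3$ points.*

*Proof.* (1) Suppose $L\le S_b$ maps onto a nonabelian simple group $T$. Fix the $b$ points one after another. The first pointwise stabilizer that fails to map onto $T$ has index at most $b$ in its predecessor. So $T$ has a proper subgroup of index at most $b$, and acts faithfully on its cosets. This proves the claim for subgroups of $S_d$. The other claim follows because every composition factor of a subgroup or quotient of $G$ is a quotient of a subgroup of a composition factor of $G$.

(2) The socle of $G$ is a product of at most $w$ nonabelian simple groups. From each conjugacy class of factors, choose one factor $T$ and a maximal subgroup of $T$ of index at most $w$. Let $G$ act on all conjugates of the chosen subgroups. By (F2), each factor contains at most $w^2$ of them. Each factor acts nontrivially, so the kernel contains no minimal normal subgroup and is trivial. ∎

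**Counting abelian layers.** A group is *anabelian* if it has no abelian composition factor. We use a normal series whose factors are abelian or anabelian. Series of a similar kind occur in diameter bounds [29].

Anabelian groups are closed under normal subgroups, quotients and extensions. Hence every group $G$ has a smallest normal subgroup $G^\circ$ with anabelian quotient, and $(G^\circ)^\circ=G^\circ$. If $G^\circ\neq1$, it has no nonabelian simple quotient, so it is not perfect. Put
$$\partial G=[G^\circ,G^\circ],\qquad h(G)=\min\{j:\partial^jG=1\}.$$

**Lemma 2.** *If $G$ has weight at most $w$, then $h(G)\le27\log_2w$.*

*Proof.* The operation $\partial$ commutes with surjective homomorphisms. If $N\trianglelefteq G$, then $N/(N\cap G^\circ)$ is anabelian, so $N^\circ\le G^\circ$ and $\partial N\trianglelefteq\partial G$. These two facts give
$$h(G)\le h(G/N)+h(N).\tag{1}$$

Each step of the series $\partial^jG$, except possibly the last, removes an abelian composition factor. By (F1), a primitive group of degree $b\ge2$ therefore has $h\le1+4\log_2b\le5\log_2b$.

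We claim that a permutation group whose orbits have size at most $m$ has $h\le5\log_2m$. Since $\partial$ commutes with restriction to an orbit, it suffices to treat transitive groups of degree $m\ge2$. Choose a system of $b\ge2$ blocks on which the action is primitive. Its kernel has orbits of size at most $m/b$. Induction and (1) prove the claim.

Let $R$ be the solvable radical of $G$. The claim and Lemma 1 give $h(G/R)\le15\log_2w$. The number $h(R)$ is the derived length of $R$, which by (F4) is at most $3\log_2w+9\le12\log_2w$. Now apply (1). ∎

**Dense subgroups.** Call $H\le G$ *$q$-dense* if $HB=G$ for every subgroup $B$ of index at most $q$. Equivalently, $H$ is transitive on every transitive $G$-set of size at most $q$.

Density passes to subgroups containing $H$, and to images under surjective homomorphisms. Moreover, if $H$ is $q$-dense and $[G:B]=m\le q$, then
$$H\cap B\text{ is }(q/m)\text{-dense in }B.\tag{2}$$
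Indeed, $C\le B$ and $HC=G$ imply $(H\cap B)C=B$.

**Lemma 3.** *Let $T$ be a nonabelian simple group acting faithfully on at most $w$ points.*

1. *No proper subgroup of $T$ is $w^6$-dense.*
2. *No diagonal is $w^2$-dense in $T\times T$.*

*Proof.* Choose a maximal subgroup $M<T$ of index at most $w$.

(1) A $w^6$-dense subgroup $H$ has the same orbits as $T$ on $(T/M)^6$, and hence on points and on pairs. So $H$ is primitive, and $T$ lies in its 6-closure. By (F3), $T$ normalizes the socle of $H$. Simplicity gives $H=T$.

(2) The graph of an automorphism $\theta$ preserves the proper subset $\{(tM,\theta(t)\theta(M)):t\in T\}$ of $T/M\times T/\theta(M)$. ∎

The next proposition is the main group-theoretic step. The closest earlier results we know concern composition factors of closures [26, 30].

**Proposition 2.** *Let $G$ have weight at most $w$, and let $N$ be a nonabelian minimal normal subgroup. Every $w^{17}$-dense subgroup of $G$ contains $N$.*

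*Proof.* Write $N=T_1\times\dots\times T_s$, where the $T_i$ are isomorphic simple groups and $s\le w$. Let $G_i=T_i\times C_G(T_i)$, with projection $\phi_i:G_i\to T_i$. Then $N\le G_i$, and (F2) gives
$$[G:G_i]\le s\,|\mathrm{Out}\,T_i|\le w^2.$$

*Step 1: a common reduction.* Suppose $H$ is $w^8$-dense and does not contain $N$. Put $H_i=H\cap G_i$. By (2) and Lemma 3(1), $\phi_i(H_i)=T_i$. The normal subgroup $\phi_i(H\cap N)$ of $T_i$ is therefore $1$ or $T_i$.

Suppose it equals $T_i$ for every $i$. By (F5), $H\cap N$ projects onto a diagonal of some $T_i\times T_j$. The map $(\phi_i,\phi_j)$ sends $G_i\cap G_j$ onto $T_i\times T_j$. The image of $H\cap G_i\cap G_j$ contains and normalizes that diagonal. A diagonal is self-normalizing, so this image is the diagonal. It is $w^4$-dense by (2), which contradicts Lemma 3(2).

After renumbering, we therefore have
$$\phi_1(H_1)=T_1,\qquad\phi_1(H\cap N)=1.\tag{3}$$

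Steps 2 and 4 will construct a subgroup $B$ with $N\le B\le G_1$ and a homomorphism $\eta:B\to T_1$ such that
$$\eta(N)=1,\qquad\eta=\phi_1\text{ on }H\cap B,\qquad\phi_1(H\cap B)=T_1.\tag{4}$$
Under (4), the map $(\phi_1,\eta)$ sends $N$ onto $T_1\times1$ and $H\cap B$ onto the diagonal. It thus sends $B$ onto $T_1\times T_1$. By (2) and Lemma 3(2), condition (4) implies that $H$ is not $w^2[G:B]$-dense.

*Step 2: a $w^8$-dense subgroup $H$ with $HN=G$ contains $N$.* Otherwise (3) holds. We have $H_1N=G_1$, so $\eta(xn)=\phi_1(x)$, for $x\in H_1$ and $n\in N$, defines a homomorphism on $B=G_1$. It satisfies (4). Hence $H$ is not $w^4$-dense, a contradiction.

*Step 3: a primitive group $P$ of degree at most $w^3$ and weight at most $w$ has no proper $w^{12}$-dense subgroup.* Otherwise some maximal subgroup $M$ is $w^{12}$-dense. Let $C$ be its core, and let $A/C$ be a minimal normal subgroup of $P/C$. Then $MA=P$.

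If $A/C$ is abelian, (F1) gives $[P:M]\le|A/C|\le w^{12}$. Testing density against $M$ itself gives a contradiction. If $A/C$ is nonabelian, Step 2 applied in $P/C$ gives $A\le M$, which is again a contradiction.

*Step 4: the general case.* Suppose $H$ is $w^{17}$-dense and does not contain $N$, so that (3) holds. Let $K/N$ be the solvable radical of $G/N$. By (3), $\phi_1(H_1\cap K)$ is a solvable normal subgroup of $T_1$, so it is trivial. In particular $K\ne G$. By Lemma 1, $G$ acts with kernel $K$ on a set of at most $w^3$ points.

Choose a maximal chain $\Pi_0,\dots,\Pi_r$ of successively finer $G_1$-invariant partitions of this set, from the $G_1$-orbits to the singletons. Let $L_j$ be the kernel of the action of $H_1$ on the parts of $\Pi_j$. These subgroups are normal in $H_1$, with $L_0=H_1$ and $L_r=H_1\cap K$. Hence some $j$ satisfies
$$\phi_1(L_j)=T_1,\qquad\phi_1(L_{j+1})=1.$$

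For $\Delta\in\Pi_j$, let $L_\Delta$ be the kernel of $L_j$ on the parts of $\Pi_{j+1}$ inside $\Delta$. The groups $L_\Delta$ are normal in $L_j$, and their intersection is $L_{j+1}$. If two normal subgroups of $L_j$ map onto $T_1$, so does their commutator, and hence so does their intersection. Consequently $\phi_1(L_\Delta)=1$ for some $\Delta$.

Let $B$ be the stabilizer of this $\Delta$ in $G_1$. It contains $N$ and $L_j$, and $[G:B]\le w^5$. Let $\pi:B\to P$ be the surjection onto the group induced on the parts of $\Pi_{j+1}$ inside $\Delta$. The group $P$ is transitive because $\Delta$ is a block of a $G_1$-orbit. It is primitive because the chain is maximal. By (2) and Step 3,
$$\pi(H\cap B)=P.$$

Put $J=H\cap\ker\pi$. Both $J$ and $L_j$ are normal in $H\cap B$, so
$$[J,L_j]\le J\cap L_j=L_\Delta.$$
Thus $\phi_1(J)$ centralizes $T_1$ and is trivial. It follows that $\phi_1=\theta\circ\pi$ on $H\cap B$ for some homomorphism $\theta:P\to T_1$. The map $\eta=\theta\circ\pi$ on $B$ satisfies (4). So $H$ is not $w^7$-dense, a contradiction. ∎

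## Appendix B. Proofs on Rational Orbits

In Lemmas 4–6, $X$ is an orbit with at least two points of a group $\Gamma$ acting linearly on a rational vector space. Splitters have rational coefficients.

We replace the space by the span of $X$, and $\Gamma$ by its image on that span. This does not increase the weight or the derived length. Polynomials on the span extend to the original space with the same degree. We may thus assume that $X$ spans and that $\Gamma$ acts faithfully.

**Abelian normal subgroups.** The use of Galois conjugates below follows the idea of Grünbaum and Moore [15] for cyclic groups.

**Lemma 4.** *Let $A\ne1$ be an abelian normal subgroup of $\Gamma$. At least one of the following holds.*

1. *$X$ has a splitter of degree at most $2$.*
2. *A rational equivariant polynomial map of degree at most $6$ sends $X$ onto a rational orbit $X'$ with at least two points, on which $A$ acts trivially.*

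*Proof.* Let $W$ be the space of rational $A$-invariant polynomials of degree at most $6$. It is $\Gamma$-stable because $A$ is normal. If some element of $W$ is nonconstant on $X$, the evaluation map $X\to W^*$ gives the second alternative. Assume that all are constant on $X$. By linearity, the same holds for $A$-invariants with complex coefficients.

Choose a rational linear form $\lambda$ that is not $A$-invariant. For some nontrivial character $\chi$ of $A$, the form
$$y=\sum_{a\in A}\chi(a)^{-1}\,\lambda\circ a$$
is nonzero. Let $m$ be the order of $\chi$, and let $\zeta$ be a primitive $m$-th root of unity. Then $y$ has coefficients in $\mathbb Q(\zeta)$ and satisfies $y\circ a=\chi(a)y$. Choose $v\in X$ with $y(v)\ne0$, and rescale so that $y(v)=1$.

For $u\in U=(\mathbb Z/m)^\times$, let $y_u$ be the conjugate of $y$ under $\zeta\mapsto\zeta^u$. The action and the point $v$ are rational, so
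$$y_u\circ a=\chi(a)^uy_u,\qquad y_u(v)=1.$$
A product of at most six forms $y_u$ whose indices sum to zero is $A$-invariant. It is therefore identically $1$ on $X$. In particular $y_{-u}=1/y_u$ on $X$.

If $m=2$, then $(1+y)/2$ is a splitter. Let $m>2$. By the Chinese remainder theorem, $E=U+U$ is all of $\mathbb Z/m$ when $m$ is odd, and is the set of even residues when $m$ is even. In both cases $E$ is a nontrivial subgroup.

For each $s\in E$, choose units $u,u'$ with $u+u'=s$, and put $e_s=y_uy_{u'}$. On $X$, the ratio $e_se_t/e_{s+t}$ is a product of six forms whose indices sum to zero. So $e_se_t=e_{s+t}$ on $X$, and the quadratic polynomial
$$e=\frac1{|E|}\sum_{s\in E}e_s$$
satisfies $e^2=e$ there. We have $e(v)=1$, while $e(av)=0$ when $\chi(a)=\zeta$.

Finally, apply a $\mathbb Q$-linear projection $\mathbb Q(\zeta)\to\mathbb Q$ fixing $1$ to the coefficients of $e$. This preserves the values of $e$ on $X$ and gives a splitter. ∎

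**Nonabelian normal subgroups.** Here we use low-degree interpolation over a small prime field, a device familiar from circuit complexity [31].

**Lemma 5.** *If $\Gamma$ has weight at most $w$ and has a nonabelian minimal normal subgroup $N$, then $X$ has a splitter of degree at most $w^{20}$.*

*Proof.* Here $w>5$, and $|\Gamma|$ has at most $\lfloor w\rfloor$ prime divisors. One of the first $\lfloor w\rfloor+1$ primes therefore fails to divide $|\Gamma|$. Call it $p$; it satisfies $p\le w^2$.

The linear map
$$Lx=x-\frac1{|N|}\sum_{n\in N}nx$$
is $\Gamma$-equivariant and nonzero. Fix $v\in X$. Let $\Lambda\ne0$ be the lattice generated by $LX$, and write $\bar x$ for the class of $Lx$ in $\Lambda/p\Lambda$. The orbit $\bar X=\Gamma\bar v$ spans $\Lambda/p\Lambda$, so $\bar v\ne0$.

Let $H$ be the stabilizer of $\bar v$. Since $\sum_{n\in N}n\bar v=0$ and $|N|\bar v\ne0$, the group $H$ does not contain $N$. Proposition 2 provides a subgroup $B$ with
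$$[\Gamma:B]\le w^{17},\qquad B\bar v\ne\bar X.$$

Use a basis of $\Lambda$ as coordinates. We claim that every function $\bar X\to\mathbb F_p$ is a polynomial of degree at most $(p-1)\log_2|\bar X|\le w^3$.

On any subset with at least two points, some coordinate $x_i$ is nonconstant. It takes some value $c$ on a nonempty part containing at most half of the subset. Multiplication by $1-(x_i-c)^{p-1}$ selects that part. After at most $\log_2|\bar X|$ steps, we obtain the indicator of one point. Its translates span all functions on $\bar X$, which proves the claim.

Represent the indicator of $B\bar v$ in this way, and lift its coefficients to obtain an integer polynomial $f_0$. Put
$$f(x)=\sum_{b\in B}f_0(Lbx).$$
On $X$, this polynomial takes integer values. They are congruent modulo $p$ to $|B|$ when $\bar x\in B\bar v$, and to $0$ otherwise. Hence $f$ is nonconstant on $X$.

Since $f$ is $B$-invariant, it takes at most $[\Gamma:B]\le w^{17}$ values on $X$. Composing $f$ with the Lagrange polynomial of one of these values gives a splitter of degree at most $w^{20}$. ∎

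**Lemma 6.** *If $\Gamma$ has weight at most $w$, then $X$ has a splitter of degree at most $w^{90}$. If $\Gamma$ is solvable of derived length at most $\ell$, then $X$ has one of degree at most $2\cdot6^{\ell-1}$.*

*Proof.* We prove the bound $6^{h(\Gamma)}w^{20}$ by induction on $h=h(\Gamma)\ge1$. By Lemma 5, we may assume that all minimal normal subgroups of $\Gamma$ are abelian.

Let $F=\partial^{h-1}\Gamma\ne1$. The subgroup $F^\circ$ is abelian and normal in $\Gamma$. It is nontrivial, since otherwise $F$ would be anabelian and would contain a nonabelian minimal normal subgroup of $\Gamma$.

Apply Lemma 4 with $A=F^\circ$. The first alternative gives the bound at once. In the second, let $\Gamma'$ be the faithful image of $\Gamma$ on $X'$. The image of $F$ in $\Gamma'$ is normal and anabelian. If it is nontrivial, Lemma 5 applies to $X'$. If it is trivial, then $h(\Gamma')\le h-1$ and the induction hypothesis applies.

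In either case, $X'$ has a splitter of degree at most $6^{h-1}w^{20}$. Pulling it back to $X$ multiplies the degree by at most six. Finally, Lemma 2 gives $6^h\le w^{27\log_26}\le w^{70}$.

For solvable $\Gamma$, apply Lemma 4 to the last nontrivial derived subgroup and induct on $\ell$. When $\Gamma$ is abelian, the second alternative is impossible. ∎

**From splitters to single points.**

**Lemma 7.** *Let $G$ act linearly on $\mathbb Q^D$. Suppose that every orbit with at least two points, of every subgroup of $G$, has a splitter of degree at most $t$. Then, on any orbit $X$ of a subgroup, the indicator of each point is a polynomial of degree at most $t\log_2|X|$.*

*Proof.* We induct on $|X|$, the case $|X|=1$ being trivial. Let $X$ be an orbit of $\Gamma\le G$, with splitter $e$. Declare two points equivalent when all translates $e\circ g$, for $g\in\Gamma$, agree on them. The classes form a system of $r\ge2$ blocks.

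Given any family of at least two blocks, some $e\circ g$ or $1-e\circ g$ selects a nonempty subfamily of at most half its size. A product of at most $\log_2r$ such polynomials is therefore the indicator of one block $Y$.

The block $Y$ is an orbit of its stabilizer and has size $|X|/r$. By induction, the indicator of a point within $Y$ has degree at most $t\log_2(|X|/r)$. Multiplying the two polynomials isolates a point of $X$. Translation gives all other points. ∎

**Proof of Theorem 1.** The passage from interpolation to separation is a standard sum-of-squares argument; see [12] for an analogous bound on generic orbits.

Let $t=w^{90}$ in case 1, and $t=2\cdot6^{\ell-1}$ in case 2. By Lemmas 1, 6 and 7, some polynomial $f$ of degree at most $t\log_2|G|$ equals $1$ at $v$ and vanishes on the rest of $Gv$. Consider the invariants
$$I_0(x)=\sum_{g\in G}f(gx)^2,\qquad I_1(x)=\sum_{g\in G}f(gx)^2\,\|gx-v\|_2^2.$$
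Their degrees are at most $2t\log_2|G|+2\le k$. In case 1, this uses $2w^{91}+2\le w^{93}$.

We have $I_0(v)>0$ and $I_1(v)=0$, so the same holds at $v'$. The first relation gives $g\in G$ with $f(gv')\ne0$. All terms of $I_1(v')$ are nonnegative, so the second relation forces $gv'=v$. ∎

## Appendix C. Proofs on Datasets

**Proof of Theorem 2.** Put $k=k_d$. Summing any bounded continuous function on $(\mathbb R^d)^k$ over $G$ gives an invariant one. The hypothesis therefore implies the equality of measures
$$\sum_{\sigma\in G}(\sigma_\sharp\mathbf z)^{\otimes k}=\sum_{\sigma\in G}(\sigma_\sharp\beta)^{\otimes k}.\tag{5}$$

Let $S$ be the finite set of $G$-translates of the samples of $\mathbf z$. Define
$$v=(\mathbf z(\{s\}))_{s\in S}\in\mathbb Q^S,\qquad v'=(\beta(\{s\}))_{s\in S}\in\mathbb R^S.$$
Evaluate (5) on $\{s_1\}\times\dots\times\{s_j\}\times(\mathbb R^d)^{k-j}$. This shows that the sum over $G$ of any monomial of degree $j\le k$ agrees at $v$ and $v'$. These sums span the invariants of degree at most $k$.

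By Lemma 1 and Theorem 1, $v'=\sigma v$ for some $\sigma\in G$. In particular $\beta(S)=1$, and so $\beta=\sigma_\sharp\mathbf z$. ∎

**Proof of Corollary 1.** Meta-features of order $k_d$ are continuous for convergence in law. By Theorem 2, they separate the points of the compact Hausdorff space $\mathcal K/G$. By the Stone–Weierstrass theorem, polynomials in finitely many of them are dense in $C(\mathcal K/G)$. Each such polynomial is a network of order $k_d$. The datasets in $[0,1]^d$ with at most $n$ samples form a compact set, being a finite union of continuous images of cubes. ∎

**Proof of Corollary 2.** (1) Put $k=k_d$. One can draw $k$ independent uniform indices in $[n]$ as follows. Draw a uniform $k$-subset of $[n]$. Independently, draw the pattern of equalities among the indices, whose law depends only on $n$ and $k$. Then fill the pattern with distinct random elements of the subset.

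Thus $M_\varphi(\mathbf z)$ is the average, over $k$-sample sub-datasets, of a $G$-invariant function depending only on $\varphi$ and $n$. Theorem 2 applies.

(2) The autocorrelations are the sums over $G$ of the monomials of the regular representation. Theorem 1 applies. ∎

**Proof of Proposition 1.** (1) Let $m=\lfloor d/2\rfloor$. Group $2m$ of the features into $m$ pairs, and set any remaining feature to zero. Define two kinds of samples:

- for $i\in[m]$, the sample $a_i$ equals $(i,-i)$ on pair $i$ and is zero elsewhere;
- for $s\in\{\pm1\}^m$, the sample $c_s$ equals $s_i\,(m+i,-m-i)$ on each pair $i$.

Let $\mathbf z^\pm$ consist of all the $a_i$, together with those $c_s$ for which $\prod_is_i=\pm1$. A permutation sending $\mathbf z^+$ to $\mathbf z^-$ must fix each $a_i$, the only sample containing the entry $i$. It then fixes all $2m$ paired features, and hence fixes $\mathbf z^+$. So no such permutation exists.

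Give $a_i$ type $i$ and every $c_s$ type $0$. The types have the same law in both datasets. Condition on the types of $m$ independent draws. One of the $m+1$ types is missing. If type $0$ is missing, the two conditional laws coincide. If type $i\ge1$ is missing, swapping the features of pair $i$ sends one conditional law to the other. All meta-features of order $m$ therefore agree.

(2) Let $\sigma\in S_d$ have order $m=g(d)$, and let $z\in[0,1]^d$ have distinct coordinates. Define
$$\alpha_\theta=\frac1m\sum_{j=0}^{m-1}\Bigl(1+\cos\bigl(\theta+2\pi j/m\bigr)\Bigr)\delta_{\sigma^jz}.$$
For $\varphi$ of order $m-1$, the function $\theta\mapsto M_\varphi(\alpha_\theta)$ is a trigonometric polynomial of degree less than $m$. By invariance it has period $2\pi/m$, so it is constant. The largest atoms of $\alpha_0$ and $\alpha_{\pi/m}$ have different masses, so no feature permutation relates these two distributions. ∎
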